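\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sequential Quadratic Programming Method that Converges Quadratically on Analytic Multi-objective Problems without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Ansary and Panda for their multi-objective sequential quadratic programming (SQP) method concerns accumulation points and gives no rate. We keep their sub-problem, change the line search, and add Newton steps on a deflated optimality system that the method constructs by itself. Only function values and gradients are used. For continuously differentiable data, every accumulation point is a Fritz John point or an infeasible stationary point, and it is a KKT point if the Mangasarian--Fromovitz condition holds there. For real analytic data, either the iterates tend to infinity or the whole sequence converges R-quadratically, with bounded work per iterate. This rate requires no constraint qualification, second order condition, strict complementarity, convexity or isolated solution. In every Gevrey class larger than the analytic class, no deterministic method can guarantee more than a linear rate.

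\medskip\noindent
\textbf{Keywords:} multi-objective optimization; SQP method; quadratic convergence; degenerate critical point; deflation

\noindent
\textbf{Mathematics Subject Classification:} 90C29; 90C55; 65K05; 65H10
\end{abstract}

\section{Introduction}

Fast convergence of SQP methods is normally proved under regularity conditions at the solution, and much work has gone into weakening them. For a single objective, stabilized SQP converges superlinearly without a constraint qualification when it starts near a primal-dual pair satisfying the second order sufficient condition (\cite{FS}; see also \cite{IS,WWH}). The LP-Newton method \cite{FFH} relies on a local error bound. Anitescu \cite{An} obtains order $3/2$ under quadratic growth and the Mangasarian--Fromovitz constraint qualification (MFCQ), using quadratically constrained sub-problems. Without a condition of this kind the known rates are much slower. Bolte and Pauwels \cite{BP} prove convergence of whole SQP sequences for qualified semi-algebraic and tame programs, at a rate that is sublinear in general. The qualification is removed in \cite{BHP} by perturbing the constraint levels. Li and Milz \cite{LM} replace MFCQ by a feasibility reduction condition and reach a Fritz John residual $\eps$ in $O(\eps^{-2})$ iterations.

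For several objectives, the steepest descent method of Fliege and Svaiter \cite{FSv} was followed by a Newton method \cite{FGS}, which is quadratically convergent when all Hessians are positive definite and Lipschitz continuous. Nonlinear constraints are treated in \cite{FV,GPD,AP,AP2}. The method of Ansary and Panda \cite{AP} accepts infeasible starting points and has a sub-problem that is always feasible. Their main theorem assumes bounded iterates, Lipschitz gradients and MFCQ, and states that accumulation points are weakly or strongly critical. It does not give convergence of the sequence or a rate.

In this article we modify that method and prove a stronger theorem (Theorem \ref{main}). For continuously differentiable data, every accumulation point at which MFCQ holds is strongly critical, without Lipschitz or boundedness assumptions. The main contribution concerns real analytic data. Unless the iterates tend to infinity, the whole sequence converges, and a point within distance $\eps$ of the limit is produced after $O(\log\log(1/\eps))$ evaluations, however degenerate the limit is. The constants depend on the problem and on the starting point. To our knowledge, no such result has been proved for a globally convergent optimization method, even with one objective.

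Several ingredients come from earlier work. The line search and its analysis follow the methods of centers and of feasible directions in \cite{PP,PTM}. Trying fast steps and returning to a stored point on failure is the watchdog idea \cite{CPLP}. Restoring Newton's rate by differentiating a singular system is called deflation. It was developed for isolated roots in \cite{OWM,Le,LVZ,GY}, and for non-isolated roots of polynomial systems by Hauenstein and Wampler \cite{HW}. Their work is the closest to ours: Lemma \ref{defl}(a) is a real analytic form of their stabilization result, and its proof uses tangential differentiation as in the stratification algorithm of \cite{GV}. Those results concern a given root or a sufficiently close approximation of it. We apply deflation to the optimality system of the sub-problem, including its inequalities, and combine it with the descent method so that the limit, its active set, the ranks and the depth of deflation need not be known.

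Section \ref{pre} introduces the optimality system. The method is described in Section \ref{meth} and analysed in Section \ref{conv}. Section \ref{disc} contains examples, the lower bound for non-analytic data, and the limitations of the result.

\section{Preliminaries}\label{pre}

Write $\Lambda_s=\{1,\dots,s\}$. We study
\[
MOP:\qquad \min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i\in\Lambda_p,
\]
where $m\ge1$, $p\ge0$, and the \emph{data} $f_j,g_i:\R^n\to\R$ are continuously differentiable. Norms are Euclidean and vector inequalities are componentwise. One \emph{evaluation} returns the values and gradients of all the data at one point. Put
\[
\Phi(x)=\max\{0,g_1(x),\dots,g_p(x)\},\qquad I(x)=\{i\in\Lambda_p: g_i(x)=\Phi(x)\}.
\]
As in \cite{AP}, MFCQ holds at a point $x$, feasible or not, if some $v$ satisfies $\nabla g_i(x)^Tv<0$ for all $i\in I(x)$.

\begin{definition}
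A feasible point $x$ is a \emph{Fritz John point} if some nonzero $(\lambda,\mu)\ge0$ satisfies
\[
\sum_j\lambda_j\nabla f_j(x)+\sum_i\mu_i\nabla g_i(x)=0,\qquad \mu_ig_i(x)=0\quad(i\in\Lambda_p).
\]
It is \emph{strongly critical} (a KKT point) if one can take $\lambda\ne0$. A point $x$ with $\Phi(x)>0$ is an \emph{infeasible stationary point} if $0$ lies in the convex hull of the $\nabla g_i(x)$, $i\in I(x)$.
\end{definition}

To treat these cases together, set
\[
q=m+p,\qquad h=(f_1,\dots,f_m,g_1,\dots,g_p),\qquad c=(0,\dots,0,g_1,\dots,g_p),
\]
so that $\Phi=\max_{a\in\Lambda_q}c_a$. For $u=(x,t,w)\in\R^n\times\R\times\R^q=\R^N$ consider the system
\begin{equation}\label{K}
\sum_aw_a\nabla h_a(x)=0,\qquad \sum_aw_a=1,\qquad \min\{w_a,\,t-c_a(x)\}=0\quad(a\in\Lambda_q)
\end{equation}
and its residual
\[
R(u)=\max\Big\{\Big\|\sum_aw_a\nabla h_a(x)\Big\|,\ \Big|\sum_aw_a-1\Big|,\ \max_a\big|\min\{w_a,t-c_a(x)\}\big|\Big\}.
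\]
We call $x$ \emph{stationary} if \eqref{K} holds for some $(t,w)$.

\begin{lemma}\label{stat}
If $(x,t,w)$ solves \eqref{K}, then $t=\Phi(x)$, and $x$ is a Fritz John point or an infeasible stationary point. If MFCQ holds at $x$, then $x$ is feasible and strongly critical.
\end{lemma}

\begin{proof}
We have $w\ge0$ and $t\ge c_a(x)$ for all $a$, with equality when $w_a>0$. Since $w\ne0$, this gives $t=\Phi(x)$. If $t=0$, then $w$ is a Fritz John multiplier. If $t>0$, then $w_1=\dots=w_m=0$ and $x$ is infeasible stationary. Under MFCQ no convex combination of the $\nabla g_i(x)$, $i\in I(x)$, vanishes. Hence $w_j>0$ for some $j\le m$, and $t=c_j(x)=0$.
\end{proof}

Let $E$ be the following ordered list of functions of $u$: the $w_a$, the $t-c_a(x)$, the function $\sum_aw_a-1$, and the $n$ components of $\sum_aw_a\nabla h_a(x)$. Given a solution $u^*=(x^*,t^*,w^*)$ of \eqref{K}, let $E^*$ consist of the members of $E$ that vanish at $u^*$. Lists of functions are also regarded as vector valued maps.

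For each $a$, at least one of $w_a$ and $t-c_a$ belongs to $E^*$, and one that does not is positive near $u^*$. If $\Phi(x^*)=0$, then $t=t-c_1$ belongs to $E^*$. Therefore, for $u$ near $u^*$,
\begin{equation}\label{act}
E^*(u)=0\ \Longrightarrow\ R(u)=0,\ \text{ and also }\Phi(x)=0\text{ if }\Phi(x^*)=0.
\end{equation}
We say that the \emph{error bound} holds at $u^*$ if $\dist(u,\{E^*=0\})\le C\|E^*(u)\|$ for some $C$ and all $u$ near $u^*$. This condition will be used only for data that are not analytic.

\section{An SQP method with deflation for MOP}\label{meth}

Descent directions come from the sub-problem of \cite{AP}, which in our notation is
\[
QP(x):\qquad \min_{t,d}\ t+\tfrac12\|d\|^2\quad\text{s.t.}\quad c_a(x)+\nabla h_a(x)^Td\le t,\ \ a\in\Lambda_q.
\]
Its optimality conditions are
\begin{equation}\label{kkt}
d=-\sum_aw_a\nabla h_a(x),\qquad\sum_aw_a=1,\qquad\min\{w_a,\,t-c_a(x)-\nabla h_a(x)^Td\}=0\quad(a\in\Lambda_q).
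\end{equation}
The next lemma is essentially contained in \cite{AP}.

\begin{lemma}\label{qp}
$QP(x)$ has a unique solution $(t(x),d(x))$. It is continuous in $x$ and satisfies $t(x)\le\Phi(x)-\|d(x)\|^2$. If $d(x)=0$, then $x$ is stationary.
\end{lemma}

\begin{proof}
Eliminating $t$ leaves a strongly convex function of $d$, so there is exactly one solution. The problem is convex with linear constraints, so \eqref{kkt} is necessary and sufficient. By \eqref{kkt},
\[
t=\sum_aw_a\big(c_a(x)+\nabla h_a(x)^Td\big)=\sum_aw_ac_a(x)-\|d\|^2\le\Phi(x)-\|d\|^2.
\]
Thus $(t,d,w)$ is locally bounded in $x$. Since \eqref{kkt} is preserved under limits, uniqueness gives continuity. For $d=0$, \eqref{kkt} becomes \eqref{K}.
\end{proof}

Fix $r,\beta\in(0,1)$. When $d=d(x)\ne0$, the step length $\alpha(x)$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
\begin{equation}\label{ls}
c_a(x)+h_a(x+\alpha d)-h_a(x)\le\Phi(x)-\beta\alpha\|d\|^2\qquad(a\in\Lambda_q).
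\end{equation}
This rule needs no penalty parameter.

\medskip\noindent
\textbf{Expressions.} An \emph{expression of order $s\ge1$} is a polynomial in the coordinates of $u$ and in symbols for the partial derivatives of the $h_a$ of order at most $s$. The members of $E$ are expressions of order one. Expressions can be differentiated formally with respect to $u$, which raises the order by at most one. A \emph{field} is an operator $D=\sum_{i=1}^ND_i\,\partial/\partial u_i$ whose coefficients $D_i$ are expressions.

Expressions are evaluated from first order information as follows. Write each derivative of order at least two, in a fixed way, as $\partial^\kappa(\partial h_a/\partial x_i)$ with a multi-index $\kappa$. Replace it by the forward difference quotient of $\partial h_a/\partial x_i$ of multi-order $\kappa$ and step $\delta>0$. The resulting value of $\psi$ is denoted by $\psi^\delta(u)$. It is defined for all continuously differentiable data, and it uses evaluations at the points $x+\delta\kappa$ with $|\kappa|\le s-1$.

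Suppose the data have Lipschitz derivatives of order $s$ near $x^*$. Then $\psi$ has a true value $\psi(u)$, and each difference quotient is an average of the corresponding derivative over points within distance $s\delta$ of $x$. Hence
\begin{equation}\label{fd}
|\psi^\delta(u)-\psi(u)|\le C_\psi\,\delta\qquad\text{for $u$ near $u^*$ and small $\delta$.}
\end{equation}

The first procedure selects equations with independent gradients. When no further equation can be selected, it differentiates along the level set of those already chosen.

\begin{procedure}[Deflation at $u$ with depth $T$, threshold $\tau$ and step $\delta$]\label{P1}
Call an expression $\psi$ \emph{small} if $|\psi^\delta(u)|\le\tau$. Let $\cF$ be the list of small members of $E$, let $\cD=(\partial/\partial u_1,\dots,\partial/\partial u_N)$, and let $\varphi$ be the empty list. Pairs in $\cF\times\cD$ are ordered lexicographically. For $s=0,\dots,T$ carry out the following round.
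\begin{enumerate}[(a)]
\item While $D\psi$ is not small for some $(\psi,D)\in\cF\times\cD$, take the first such pair and \emph{pivot}: append $\psi$ to $\varphi$, delete $D$ from $\cD$, and replace each remaining $D'\in\cD$ by
\[
(D\psi)\,D'-(D'\psi)\,D.
\]
\item If $s<T$, form $D\psi$ for all current pairs $(\psi,D)\in\cF\times\cD$ and append these expressions to $\cF$.
\end{enumerate}
Return $\varphi$.
\end{procedure}

There are at most $N$ pivots, so the procedure is finite. By induction, during part (a) of round $s$ the members of $\cF$ have order at most $s+1$, while the coefficients of the fields and the tested expressions have order at most $s+2$. In particular, the entries of the Jacobian $\varphi'$ have order at most $T+2$.

The second procedure applies Newton's method with minimum norm steps to $\varphi=0$ for as long as quadratic convergence is observed. Put $\eps_l=2^{-2^l}$, so that
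\begin{equation}\label{eps}
\eps_0=\tfrac12,\qquad \eps_{l+1}=\eps_l^2,\qquad \sum_{s\ge l}\eps_s\le2\eps_l .
\end{equation}
The algorithm keeps a counter $k$. To \emph{record} a point $y$ means to set $x^k:=y$ and then $k:=k+1$.

\begin{procedure}[Run from $u_0$ with system $\varphi$, step $\delta$ and bound $b$]\label{P2}
Let $y_l$ denote the $x$-part of $u_l$. For $l=0,1,\dots$ do the following.
\begin{enumerate}[(a)]
\item With $\delta_l=\delta\eps_l^2$, let $v_l$ solve
\begin{equation}\label{nqp}
\min_v\ \tfrac12\|v\|^2\quad\text{s.t.}\quad\varphi^{\delta_l}(u_l)+(\varphi')^{\delta_l}(u_l)\,v=0 .
\end{equation}
End the run if this problem is infeasible. Otherwise set $u_{l+1}=u_l+v_l$.
\item End the run unless
\begin{equation}\label{test}
\|v_l\|\le\eps_l,\qquad R(u_{l+1})\le\eps_l,\qquad \Phi(y_{l+1})\le2\Phi(y_0)+\eps_l,\qquad f(y_{l+1})\le b .
\end{equation}
\item If $\eps_l\le2^{-k}$, record $y_{l+1}$.
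\end{enumerate}
\end{procedure}

\begin{algorithm}[SQP with deflation]\label{alg}\leavevmode
\begin{enumerate}[Step 1.]
\item Choose $z^0\in\R^n$, $r,\beta\in(0,1)$, and positive integers $M_\nu\to\infty$, which may grow arbitrarily slowly. Set $\nu=k=0$ and $b=(+\infty,\dots,+\infty)$.
\item Record $z^\nu$. Solve $QP(z^\nu)$ for $(t^\nu,d^\nu)$ and a multiplier $w^\nu$, and put $u^\nu=(z^\nu,t^\nu,w^\nu)$. If $d^\nu=0$, stop. If $z^\nu$ is the first feasible point among $z^0,\dots,z^\nu$, set $b=f(z^\nu)$.
\item For each pair of integers $(T,i)$ with $0\le T\le M_\nu$ and $1\le i\le M_\nu$, in turn, obtain $\varphi$ from Procedure \ref{P1} at $u^\nu$ with depth $T$, threshold $2^{-i}$ and step $2^{-\nu}$. Then apply Procedure \ref{P2} from $u^\nu$ with system $\varphi$, step $2^{-\nu}$ and bound $b$.
\item Set $z^{\nu+1}=z^\nu+\alpha(z^\nu)d^\nu$, increase $\nu$ by one, and return to Step 2.
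\end{enumerate}
\end{algorithm}

We call the $z^\nu$ \emph{base points} and the recorded points $x^k$ \emph{iterates}. A run may be infinite, in which case the algorithm stays in it and computes no further base points. If the algorithm stops, its last point is stationary by Lemma \ref{qp}.

\section{Convergence}\label{conv}

We first study the base points. We then show that near any solution of \eqref{K} with analytic data, some fixed depth and threshold produce an infinite run.

\begin{lemma}\label{base}
Step 4 is well defined, and $\Phi(z^\nu)$ is nonincreasing. Once a base point is feasible, all later ones are feasible and every objective decreases strictly along them. If there are infinitely many base points, then $d(\bar z)=0$ at each of their accumulation points $\bar z$, and each accumulation point of $\{u^\nu\}$ solves \eqref{K}.
\end{lemma}

\begin{proof}
Let $d(\bar z)\ne0$. On a small closed ball about $\bar z$, the norm of $d=d(x)$ is bounded above and away from zero. The gradients are uniformly continuous on compact sets. So there is a function $\omega$, with $\omega(\alpha)\to0$ as $\alpha\downarrow0$, such that for $x$ in this ball and $\alpha\in(0,1]$,
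\begin{align*}
c_a(x)+h_a(x+\alpha d)-h_a(x)&\le(1-\alpha)c_a(x)+\alpha\big(c_a(x)+\nabla h_a(x)^Td\big)+\alpha\omega(\alpha)\\
&\le\Phi(x)-\alpha\|d\|^2+\alpha\omega(\alpha).
\end{align*}
The second inequality uses Lemma \ref{qp}. Hence \eqref{ls} holds for all small $\alpha$, uniformly on the ball, and $\alpha(x)\|d(x)\|^2\ge\eta$ there for some $\eta>0$.

By \eqref{ls},
\[
\Phi(z^{\nu+1})\le\max\{0,\ \Phi(z^\nu)-\beta\alpha(z^\nu)\|d^\nu\|^2\}.
\]
If $\Phi(z^\nu)=0$, then also $f_j(z^{\nu+1})\le f_j(z^\nu)-\beta\alpha(z^\nu)\|d^\nu\|^2$ for all $j$. This proves the monotonicity statements.

Suppose that $\bar z$ is an accumulation point with $d(\bar z)\ne0$. At each visit to the ball, $\Phi$ falls by $\beta\eta$ or becomes zero. So the base points are eventually feasible. From then on $f_1$ decreases, and it falls by at least $\beta\eta$ infinitely often. Thus $f_1(z^\nu)\to-\infty$, which contradicts continuity at $\bar z$. The last statement follows by taking limits in \eqref{kkt}.
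\end{proof}

Let $u^*$ solve \eqref{K}, and let the data have Lipschitz derivatives of order $T+2$ near $x^*$. By \emph{exact deflation} at $u^*$ we mean Procedure \ref{P1} with ``$\psi$ is small'' replaced by ``$\psi(u^*)=0$''. It is used only in the analysis. Its initial list $\cF$ is $E^*$.

\begin{lemma}\label{inv}
Throughout exact deflation, all members of $\cF$ vanish at $u^*$, the matrix $\varphi'(u^*)$ has full row rank, and for $u$ near $u^*$ the coefficient vectors of the fields in $\cD$ form a basis of $\ker\varphi'(u)$.
\end{lemma}

\begin{proof}
Part (b) of a round is reached only when every $D\psi$ vanishes at $u^*$, which gives the first claim. We show by induction on the pivots that the fields annihilate all members of $\varphi$ identically, that they are independent at $u^*$, and that $\varphi'(u^*)$ has full row rank. This is clear at the start.

Consider a pivot $(\psi,D)$. Each new field $(D\psi)D'-(D'\psi)D$ annihilates $\psi$ and the earlier members of $\varphi$. The new fields are independent at $u^*$ because $D\psi(u^*)\ne0$. At $u^*$, the coefficient vector of $D$ is orthogonal to the earlier gradients but not to $\nabla\psi(u^*)$. So the enlarged Jacobian has full row rank.

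The lengths of $\varphi$ and $\cD$ always add up to $N$, and both independence properties persist near $u^*$. The last claim follows.
\end{proof}

\begin{definition}
A solution $u^*$ of \eqref{K} is \emph{resolved at depth $T$} if the data have Lipschitz derivatives of order $T+2$ near $x^*$, and the output $\varphi$ of exact deflation with depth $T$ satisfies
\[
\varphi(u)=0\ \Longrightarrow\ E^*(u)=0\qquad\text{for all $u$ near $u^*$.}
\]
\end{definition}

\begin{lemma}\label{defl}
Let $u^*$ solve \eqref{K}.
\begin{enumerate}[(a)]
\item If the data are real analytic near $x^*$, then $u^*$ is resolved at some finite depth.
\item If the data have Lipschitz Hessians near $x^*$ and the error bound holds at $u^*$, then $u^*$ is resolved at depth $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Continue exact deflation for $s=0,1,2,\dots$, and let $\cF_s$ be the list $\cF$ during part (a) of round $s$. There are at most $N$ pivots, so none occurs after some round $T$. Let $\varphi$ and $\cD$ be the lists after the pivots of that round. Then $\varphi$ is the output for depth $T$, and
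\begin{equation}\label{closed}
\psi\in\cF_s,\quad D\in\cD,\quad s\ge T\ \Longrightarrow\ D\psi\in\cF_{s+1}.
\end{equation}
By Lemma \ref{inv} and the analytic implicit function theorem, the zero set $S$ of $\varphi$ is an analytic manifold near $u^*$. If it has dimension zero, we are done, since $E^*(u^*)=0$.

Otherwise let $\pi$ be an analytic parametrization of $S$ near $u^*$, defined on a ball about $0$, with $\pi(0)=u^*$. The partial derivatives of $\pi$ at $\zeta$ lie in $\ker\varphi'(\pi(\zeta))$. By Lemma \ref{inv}, for small $\zeta$ they are combinations of the fields in $\cD$ with bounded coefficients. Thus, for every expression $\psi$,
\begin{equation}\label{tang}
\|\nabla(\psi\circ\pi)(\zeta)\|\le C\max_{D\in\cD}|D\psi(\pi(\zeta))| .
\end{equation}

We claim that for every integer $e\ge1$, every $s\ge T$ and every $\psi\in\cF_s$,
\[
\psi(\pi(\zeta))=O(\|\zeta\|^e)\qquad(\zeta\to0).
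\]
For $e=1$ this holds because $\psi(u^*)=0$. If it holds for $e$, then \eqref{closed} and \eqref{tang} give $\nabla(\psi\circ\pi)(\zeta)=O(\|\zeta\|^e)$. Integrating from $0$ to $\zeta$ proves it for $e+1$.

Every member $\psi$ of the finite list $E^*$ belongs to $\cF_T$. By the claim, the analytic function $\psi\circ\pi$ has zero Taylor series, so it vanishes near $0$. Hence $E^*=0$ on $S$ near $u^*$.

(b) The argument is related to that of Behling and Iusem \cite{BI}. At depth $0$, every member of $\varphi$ belongs to $E^*$. When pivoting ends, Lemma \ref{inv} gives $\ker\varphi'(u^*)\subset\ker (E^*)'(u^*)$. So there is a matrix $B$ such that $G=E^*-B\varphi$ satisfies $G'(u^*)=0$.

Let $\varphi(u)=0$, and let $\bar u$ be a zero of $E^*$ nearest to $u$. Then $\varphi(\bar u)=0$ and $\|\bar u-u\|\le\|u^*-u\|$. As $u\to u^*$,
\[
\|E^*(u)\|=\|G(u)-G(\bar u)\|\le o(1)\,\|u-\bar u\|\le o(1)\,C\|E^*(u)\| .
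\]
Hence $E^*(u)=0$ when $u$ is close enough to $u^*$.
\end{proof}

The next lemma shows that the system $\varphi$ can be found without knowing $u^*$.

\begin{lemma}\label{ident}
Let $u^*$ be resolved at depth $T$, with system $\varphi$. There is $\tau^*>0$ with the following property. For each fixed $\tau\in(0,\tau^*)$, Procedure \ref{P1} with depth $T$ and threshold $\tau$ returns $\varphi$ whenever $u$ is close enough to $u^*$ and $\delta$ is small enough.
\end{lemma}

\begin{proof}
Consider the members of $E$, together with the expressions $D\psi$ for all pairs $(\psi,D)\in\cF\times\cD$ that occur during exact deflation with depth $T$. There are finitely many, and all have order at most $T+2$. Choose $\tau^*>0$ below every nonzero absolute value that they take at $u^*$.

Fix $\tau\in(0,\tau^*)$. By continuity and \eqref{fd}, for $u$ near $u^*$ and small $\delta$, each of these expressions is small exactly when it vanishes at $u^*$. By induction on the steps, the procedure and its exact version make the same decisions and build the same lists.
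\end{proof}

\begin{lemma}\label{run}
Let $u^*$ be resolved at depth $T$, with system $\varphi$, and let $f(x^*)<b$. If $u_0$ is close enough to $u^*$ and $\delta$ is small enough, the run from $u_0$ with system $\varphi$, step $\delta$ and bound $b$ is infinite.
\end{lemma}

\begin{proof}
We first find $\rho,\bar\delta>0$ and $C\ge1$ with the following property. Let $u=(x,t,w)$ and $u_0$ lie within distance $\rho$ of $u^*$, and let $0<\delta'\le\bar\delta$. Then problem \eqref{nqp}, posed at $u$ with step $\delta'$, has a solution $v$, and
\begin{gather}
\|v\|\le C(\|\varphi(u)\|+\delta'),\qquad \|\varphi(u+v)\|\le C(\|\varphi(u)\|^2+\delta'),\label{n1}\\
R(u)\le C\|\varphi(u)\|,\qquad \Phi(x)\le2\Phi(y_0)+C\|\varphi(u)\|,\qquad f(x)\le b.\label{n2}
\end{gather}

By Lemma \ref{inv} and \eqref{fd}, the matrices $A=(\varphi')^{\delta'}(u)$ have full row rank and uniformly bounded pseudoinverses $A^\dagger$ when $\rho$ and $\bar\delta$ are small. Thus $v=-A^\dagger\varphi^{\delta'}(u)$, which gives the first bound in \eqref{n1}. In particular, $u+v$ is close to $u^*$. Since $\varphi'$ is Lipschitz there,
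\[
\varphi(u+v)=\big(\varphi(u)-\varphi^{\delta'}(u)\big)+\big(\varphi'(u)-A\big)v+O(\|v\|^2),
\]
and \eqref{fd} gives the second bound.

Full row rank and the implicit function theorem also give a zero $\bar u$ of $\varphi$ with $\|u-\bar u\|=O(\|\varphi(u)\|)$. Since $u^*$ is resolved, $E^*(\bar u)=0$. The functions $R$ and $\Phi$ are Lipschitz near $u^*$ and $x^*$. So \eqref{act} gives the first bound in \eqref{n2}, and it gives the second when $\Phi(x^*)=0$. When $\Phi(x^*)>0$, the second bound follows from continuity. The third follows from $f(x^*)<b$.

Now choose $\theta>0$ with $2C\theta\le\min\{1,\rho/2\}$, and suppose that
\[
\|u_0-u^*\|\le\rho/2,\qquad\|\varphi(u_0)\|\le\theta\eps_0,\qquad\delta\le\min\{\bar\delta,\ \theta/(2C)\}.
\]
We prove by induction that the run reaches $u_l$, with $\|u_l-u^*\|\le\rho$ and $\|\varphi(u_l)\|\le\theta\eps_l$. Assume this up to index $l$. By \eqref{n1}, for $s\le l$,
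\[
\|v_s\|\le C(\theta\eps_s+\delta\eps_s^2)\le2C\theta\eps_s\le\min\{1,\rho/2\}\,\eps_s .
\]
So the first test in \eqref{test} holds, and $\|u_{l+1}-u^*\|\le\rho$ by \eqref{eps}. Again by \eqref{n1},
\[
\|\varphi(u_{l+1})\|\le C(\theta^2+\delta)\eps_l^2\le\theta\eps_{l+1}.
\]
Since $C\theta\eps_{l+1}\le\eps_l$, the other three tests follow from \eqref{n2}.
\end{proof}

\begin{theorem}\label{main}
Let the data be continuously differentiable, and suppose that Algorithm \ref{alg} does not stop. Then it produces an infinite sequence $\{x^k\}$ with the following properties.
\begin{enumerate}[(I)]
\item Every accumulation point is a Fritz John point or an infeasible stationary point. If MFCQ holds at that point, it is feasible and strongly critical. If some base point is feasible and $\hat z$ is the first one, then every accumulation point $\bar x$ is feasible and satisfies $f(\bar x)\le f(\hat z)$.
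\item Suppose that the data are real analytic and that $\|x^k\|$ does not tend to infinity. Then the whole sequence converges to a stationary point $\bar x$, and there is $\gamma\in(0,1)$ such that
\[
\|x^k-\bar x\|\le2\gamma^{2^k}\qquad\text{for all large }k .
\]
Only finitely many problems $QP(z^\nu)$ are solved, and $x^0,\dots,x^k$ are computed with $O(k)$ evaluations and arithmetic operations in total.
\item Statement (II) remains true if analyticity is replaced by locally Lipschitz Hessians together with the error bound at the solutions of \eqref{K}.
\end{enumerate}
\end{theorem}

\begin{proof}
If all runs are finite, infinitely many base points are recorded. Suppose instead that a run is infinite and starts with counter value $k_1$. At its step $l$ the counter is at most $k_1+l$, and $\eps_l\le2^{-(k_1+l)}$ for large $l$. So all but finitely many of its points are recorded, and there is an integer $k_0$ such that
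\begin{equation}\label{shift}
x^k=y_{k-k_0}\qquad\text{for all large }k .
\end{equation}
In both cases $\{x^k\}$ is infinite.

(I) An accumulation point $\bar x$ is a limit of base points or of points recorded in runs. In the first case it is stationary by Lemmas \ref{qp} and \ref{base}. In the second case, each $x^k$ in the subsequence is the $x$-part of a triple $(x^k,t,w)$ with residual at most $2^{-k}$.

These triples are bounded. Indeed, $w_a\ge-2^{-k}$ for all $a$ and $|\sum_aw_a-1|\le2^{-k}$, so $w$ is bounded. For large $k$ some $w_a$ exceeds $2^{-k}$, and then $|t-c_a(x^k)|\le2^{-k}$. A limit of the triples solves \eqref{K}, so $\bar x$ is stationary. Lemma \ref{stat} now gives the first two assertions.

From $\hat z$ onwards, $b=f(\hat z)$, and the base points are feasible with $f\le b$. By \eqref{test} and the recording rule, the points recorded in the corresponding runs satisfy $\Phi(x^k)\le2^{-k}$ and $f(x^k)\le b$. This gives the third assertion.

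(II) and (III). We show that some run is infinite. Suppose that all runs are finite. Then there are infinitely many base points, and finitely many iterates are recorded for each $\nu$. By \eqref{eps} and \eqref{test}, each of these lies within distance $1$ of $z^\nu$. Since $\{x^k\}$ has a bounded subsequence, so does $\{z^\nu\}$. By Lemmas \ref{qp} and \ref{base}, a subsequence of $\{u^\nu\}$ converges to a solution $u^*$ of \eqref{K}.

The bound $b$ changes at most once, and its final value satisfies $f(x^*)<b$. This is trivial if $b$ stays infinite, and otherwise it follows from the strict decrease in Lemma \ref{base}. By Lemma \ref{defl}, $u^*$ is resolved at some depth $T$, with a system $\varphi$. Fix $i\ge1$ with $2^{-i}<\tau^*$, where $\tau^*$ comes from Lemma \ref{ident}.

For all large $\nu$ in the subsequence, Step 3 tries the pair $(T,i)$. Since $u^\nu\to u^*$ along the subsequence and $2^{-\nu}\to0$, Lemma \ref{ident} shows that this pair eventually returns $\varphi$. By Lemma \ref{run}, the resulting run is infinite for large $\nu$. This is a contradiction.

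Consider the infinite run. It need not be the one just constructed, but it passes \eqref{test} at every step. By \eqref{eps}, its points converge to some $\bar x$, with $\|y_l-\bar x\|\le2\eps_l$. By \eqref{shift}, the stated estimate holds with $\gamma=2^{-2^{-k_0}}$. The limit is stationary by the proof of (I).

Finally, only a finite amount of work precedes this run. During the run, its system and its depth $T$ are fixed. Each step uses at most $\binom{n+T+1}{n}+1$ evaluations, computes a fixed list of polynomials, and solves one problem \eqref{nqp} of fixed size by linear algebra. Together with \eqref{shift}, this proves the bound $O(k)$.
\end{proof}

\begin{corollary}
Let the data be real analytic and let $\{x:\Phi(x)\le\Phi(z^0)\}$ be bounded. This holds for every $z^0$ if the constraints include lower and upper bounds on all variables. Then Algorithm \ref{alg} stops at a stationary point or converges to one. It produces an iterate within distance $\eps$ of that point after $O(\log\log(1/\eps))$ evaluations as $\eps\to0$.
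\end{corollary}

\begin{proof}
By Lemma \ref{base}, the base points stay in the given set. Every iterate is within distance $1$ of a base point. Apply Theorem \ref{main}(II).
\end{proof}

\section{Illustration and discussion}\label{disc}

\textbf{A degenerate example.} Let $n=1$, $f_1(x)=x^4/4$, $f_2(x)=x$ and $p=0$. For $0<z\le1/2$, the solution of $QP(z)$ has $d=-z^3$ and $w=(1,0)$. Any step length in $(0,1]$ gives a point $z^+\in(0,z)$ with
\[
(z^+)^{-2}\le z^{-2}(1-z^2)^{-2}\le z^{-2}+4 .
\]
The stationary set is $(-\infty,0]$. Starting from $1/2$, the method of \cite{AP} is therefore at distance at least $1/(2\sqrt{k+1})$ from it after $k$ steps.

At $u^*=(x,t,w_1,w_2)=(0,0,1,0)$, round $0$ of exact deflation selects $w_2$, $t$ and $w_1+w_2-1$, and leaves the field $\partial/\partial x$. The remaining equation $w_1x^3+w_2$ is differentiated to $3w_1x^2$ and then to $6w_1x$, which is selected in round $2$. The result
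\[
\varphi=(w_2,\ t,\ w_1+w_2-1,\ 6w_1x)
\]
has a nonsingular Jacobian at $u^*$.

\medskip\noindent
\textbf{The regular case.} If $p=0$ and all Hessians are positive definite, the distinct members of $E^*$ have independent gradients at $u^*$, so the error bound holds. Thus Theorem \ref{main}(III) covers the setting of the quadratic rate in \cite{FGS} without analyticity.

\medskip\noindent
\textbf{Where MFCQ is imposed.} The theorem in \cite{AP} is stated with MFCQ at the iterates, whereas Theorem \ref{main}(I) uses it at the accumulation point. A condition at the iterates alone cannot give feasibility. Take $f_j(x)=x^2/4$ and $g_1(x)=1+x^2/4$. Then $d(x)=-x/2$. From a nonzero starting point, steps of length $\alpha\in(0,1]$ give bounded nonzero iterates, and MFCQ holds at all of them. Yet the problem has no feasible point.

\medskip\noindent
\textbf{The role of analyticity.} Consider the derivative bounds
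\begin{equation}\label{gev}
\sup_{x\in\R}|F^{(e)}(x)|\le C^{e+1}(e!)^\sigma\qquad(e=1,2,\dots).
\end{equation}
For $\sigma=1$ they imply that $F$ is analytic. For $\sigma>1$ they define a Gevrey class of smooth functions. We show that Theorem \ref{main}(II) fails in each of these larger classes, for every deterministic method. The construction is a bisection adversary, in the spirit of the result of Sikorski and Trojan \cite{ST} on zeros of smooth functions.

\begin{theorem}\label{lower}
Let $\sigma>1$. Consider any deterministic method that chooses points $\xi_0,\xi_1,\ldots\in\R$, each as a function of the values and all derivatives of the data at the preceding points. There is a coercive function $F$ satisfying \eqref{gev} such that the problem with $f_1=\dots=f_m=F$ and $g_1\equiv-1$ has exactly one stationary point $x^*$, and
\[
|\xi_k-x^*|\ge4^{-(k+1)}\qquad\text{for all }k.
\]
\end{theorem}

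\begin{proof}
Fix $\sigma'\in(1,\sigma)$. Let $\chi$ satisfy \eqref{gev} with exponent $\sigma'$, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. A standard choice is the normalized primitive of $\exp(-s^{-\kappa}-(1-s)^{-\kappa})$ on $(0,1)$, where $\kappa=1/(\sigma'-1)$. Put $a=1/(\sigma-\sigma')$ and $\eta_k=2^{-k}\exp(-4^{ak})$.

Let $J_0=[0,1]$, and let $J_{k+1}$ be either the first or the last closed quarter of $J_k$. These intervals have one common point $x^*$. Define
\[
B(x)=\int_0^{\dist(x,J_0)}\chi(s)\,ds,\qquad B_k(x)=\chi\big(4^k\dist(x,J_{k+1})\big),\qquad F=B+\sum_{k\ge0}\eta_kB_k .
\]
All terms are smooth, and $|B_k^{(e)}|\le4^{ke}C^{e+1}(e!)^{\sigma'}$. Since $\exp(s)\ge s^e/e!$ for $s\ge0$, taking $s=a4^{ak}$ gives
\[
4^{ke}\exp(-4^{ak})\le a^{-e/a}(e!)^{1/a}.
\]
So the series converges uniformly with all its derivatives, and $F$ satisfies \eqref{gev} with exponent $\sigma'+1/a=\sigma$. The term $B$ makes $F$ coercive.

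Each term is nonincreasing to the left of $x^*$ and nondecreasing to the right. If $x\notin J_0$, then $B'(x)\ne0$. If $x\in J_k\setminus J_{k+1}$, then $0<4^k\dist(x,J_{k+1})\le3/4$, so $B_k'(x)\ne0$. Hence $x^*$ is the only zero of $F'$, and it is the only stationary point.

It remains to choose the intervals. Given $\xi_k$, let $J_{k+1}$ be an outer quarter of $J_k$ farthest from $\xi_k$. Then $\dist(\xi_k,J_{k+1})\ge4^{-(k+1)}$. For every $i>k$, the function $B_i$ has value $1$ and zero derivatives of all orders at $\xi_k$, whatever the later choices are. So the information at $\xi_k$ is determined by $J_0,\dots,J_{k+1}$, and it determines $\xi_{k+1}$. This defines the intervals recursively. The bound follows from $x^*\in J_{k+1}$.
\end{proof}

If a method produces $x^k$ after $O(k)$ evaluations, we may count its iterates among the points $\xi_i$. Theorem \ref{lower} then gives a problem on which $|x^k-x^*|\ge4^{-O(k)}$. That problem has Lipschitz gradients and bounded level sets, and it satisfies MFCQ everywhere.

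\medskip\noindent
\textbf{Limitations.} Theorem \ref{main} concerns Algorithm \ref{alg}; the first example shows that its rate is false for the unmodified method of \cite{AP}. The rate is asymptotic. We give no bound on the work that precedes the final run, and the expressions can grow quickly with the depth. Exact real arithmetic is assumed, which matters for the small difference steps. If higher derivatives are available, they can replace the differences without changing the proofs. We report no numerical experiments.

\section{Conclusion}

We have combined the SQP sub-problem of Ansary and Panda with an automatic deflation of its optimality system. Under MFCQ, the resulting method has only strongly critical accumulation points, with no Lipschitz or boundedness assumption. For real analytic data, every sequence that does not tend to infinity converges R-quadratically to a stationary point, without a regularity condition at the limit. No deterministic method has this property on a larger Gevrey class. Useful bounds on the depth for structured problems, and an implementation in finite precision, remain to be developed.

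\begin{thebibliography}{99}
\small

\bibitem{An} M. Anitescu, A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, SIAM J. Optim. 12 (2002).

\bibitem{AP} M. A. T. Ansary and G. Panda, A sequential quadratic programming method for constrained multi-objective optimization problems, arXiv:1812.03768 (2018).

\bibitem{AP2} M. A. T. Ansary and G. Panda, A globally convergent SQCQP method for multiobjective optimization problems, SIAM J. Optim. 31 (2021).

\bibitem{BI} R. Behling and A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013).

\bibitem{BHP} J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semi-algebraic programming, arXiv:1705.08219 (2017).

\bibitem{BP} J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016).

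\bibitem{CPLP} R. M. Chamberlain, M. J. D. Powell, C. Lemar\'echal and H. C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, Math. Program. Study 16 (1982).

\bibitem{FFH} F. Facchinei, A. Fischer and M. Herrich, An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions, Math. Program. 146 (2014).

\bibitem{FS} D. Fern\'andez and M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, Math. Program. 125 (2010).

\bibitem{FGS} J. Fliege, L. M. Gra\~na Drummond and B. F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009).

\bibitem{FSv} J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000).

\bibitem{FV} J. Fliege and A. I. F. Vaz, A method for constrained multiobjective optimization based on SQP techniques, SIAM J. Optim. 26 (2016).

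\bibitem{GV} A. Gabrielov and N. Vorobjov, Complexity of stratifications of semi-Pfaffian sets, Discrete Comput. Geom. 14 (1995).

\bibitem{GPD} B. Gebken, S. Peitz and M. Dellnitz, A descent method for equality and inequality constrained multiobjective optimization problems, arXiv:1712.03005 (2017).

\bibitem{GY} M. Giusti and J.-C. Yakoubsohn, Approximation num\'erique de racines isol\'ees multiples de syst\`emes analytiques, Ann. H. Lebesgue 3 (2020).

\bibitem{HW} J. D. Hauenstein and C. W. Wampler, Isosingular sets and deflation, Found. Comput. Math. 13 (2013).

\bibitem{IS} A. F. Izmailov and M. V. Solodov, Newton-type methods for optimization problems without constraint qualifications, SIAM J. Optim. 15 (2004).

\bibitem{Le} G. Lecerf, Quadratic Newton iteration for systems with multiplicity, Found. Comput. Math. 2 (2002).

\bibitem{LVZ} A. Leykin, J. Verschelde and A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, Theoret. Comput. Sci. 359 (2006).

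\bibitem{LM} D. Li and J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842 (2026).

\bibitem{OWM} T. Ojika, S. Watanabe and T. Mitsui, Deflation algorithm for the multiple roots of a system of nonlinear equations, J. Math. Anal. Appl. 96 (1983).

\bibitem{PP} O. Pironneau and E. Polak, On the rate of convergence of certain methods of centers, Math. Program. 2 (1972).

\bibitem{PTM} E. Polak, R. Trahan and D. Q. Mayne, Combined phase I--phase II methods of feasible directions, Math. Program. 17 (1979).

\bibitem{ST} K. Sikorski and G. M. Trojan, Asymptotic near optimality of the bisection method, Numer. Math. 57 (1990).

\bibitem{WWH} Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313 (2026).

\end{thebibliography}

\end{document}
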